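# ON DENSITY ESTIMATES FROM PAIRWISE INDEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $X_1,X_2,\dots$ be random vectors in $\mathbb R^m$ with a common density $f$. Given a bounded Borel probability density $K$, form the estimates

$$f_{n,h}(x)=\frac1{nh^m}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big),\qquad f_n=f_{n,h_n},\tag{1}$$

where throughout

$$h_n>0,\qquad h_n\to0,\qquad nh_n^m\to\infty .\tag{2}$$

Write $\hat\phi(t)=\int e^{it'u}\phi(u)\,du$ and $k=\hat K$. When $k$ is integrable we take the continuous version of $K$. Put

$$D_n(h)=\sup_x|f_{n,h}(x)-Ef_{n,h}(x)|,\qquad D_n=D_n(h_n),\qquad \tau_n=n^{-1/2}h_n^{-m}.$$

For independent observations, Van Ryzin [15] proved pointwise strong consistency under

$$\sum_n (n^2h_n^m)^{-1}<\infty\tag{3}$$

and uniform strong consistency under

$$\sum_n (nh_n^m)^{-2}<\infty ,\tag{4}$$

with further conditions on the variation of $\{h_n\}$ and on the behavior of $K$ under dilation. His uniform theorem assumes that $k$ is integrable. It builds on the Fourier argument of Parzen [13], which gives

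$$ED_n\le\tau_n\,(2\pi)^{-m}\int|k(t)|\,dt .\tag{5}$$

Under independence none of this is sharp. With suitable regularity, the thresholds are $nh_n^m/\log\log n\to\infty$ at a point and $nh_n^m/\log n\to\infty$ uniformly (Deheuvels [4], Bertrand-Retali [2]). The order of $D_n$ is then $\{\log(1/h_n)/(nh_n^m)\}^{1/2}$ (Giné and Guillou [7]; see also Einmahl and Mason [5]).

We ask whether there is a natural sampling model in which (3), (4), (5) and the integrability of $k$ are exactly right. We show that pairwise independence is such a model. The results are as follows, with $f$ uniformly continuous in every statement about uniform error.

(a) Let $K$ be almost everywhere continuous with an integrable radially nonincreasing majorant, and let $h_n$ be nonincreasing. Strong consistency at a continuity point where $f>0$ holds for every pairwise independent sample if and only if (3) holds. Uniform strong consistency holds for every such sample if and only if (4) holds. For general bandwidths, $h_n$ is replaced in the two series by its running minimum (Theorems 1 and 2).

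(b) If $\tau_n\to0$, the supremum of $ED_n$ over pairwise independent samples of size $n$ is asymptotic to the right side of (5), *including the constant*, whatever $f$ may be. The supremum is of order $\tau_n$ only if $k$ is integrable. There is also an exact constant when the bandwidth ranges over $[h_n,2h_n]$ (Theorem 3).

(c) For kernels proportional to $(1-\|u\|^2)_+^\nu$, and again $\tau_n\to0$, we find the exact order of this supremum. It changes at $\nu=(m-1)/2$ (Theorem 4).

(d) For kernels satisfying a Fourier condition implied by those of [15], and for monotone $h_n$ and $nh_n^m$, a series test determines the almost sure rates valid for every pairwise independent sample (Theorem 5).

Uniform rates for dependent data are usually derived under mixing or orthant conditions, as in Hansen [8] and Li, Zhou and Liu [11]. Those conditions restrict the joint law of arbitrarily many observations. The closest results known to us come from the theory of hashing. Pairwise independence permits $\sqrt n$ of $n$ balls to fall in one of $n$ buckets (Alon et al. [1]; see also Knudsen and Stöckel [10]), which is the discrete counterpart of the order $\tau_n$. Narayanan [12] constructed a pairwise independent random walk with expected maximum of order $\sqrt n\log n$, using a randomly shifted drift whose correlations are then cancelled. We also use random shifts. To obtain exact constants we need a cancellation that asymptotically loses nothing, and this is provided by Lemma 2.

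Several other devices are borrowed. Interpolation by positivity is from Etemadi [6]. The bisection argument and the use of the Hilbert matrix belong to the Rademacher–Menshov theory [9]. The decomposition in Theorem 4 is the usual one for Bochner–Riesz multipliers [14]. The truncation in Lemma 1 is familiar from proofs of Grothendieck's inequality.

From now on, a *sample* is a finite or infinite sequence of pairwise independent random vectors with density $f$. Probability spaces are taken to be complete, $F\phi$ means $\int\phi\,dF$, and $C$ denotes a constant that may change from line to line.

**2. Pointwise strong consistency.** We begin with three lemmas on the construction of samples.

LEMMA 1. *Let $0<\eta<1$, and let $\Sigma$ be a symmetric matrix of any order $d$ with $\eta I\le\Sigma\le I$. Then $\Sigma$ is the covariance matrix of a symmetric law on $[-8/\eta,8/\eta]^d$.*

PROOF. Put $b=8/\eta$. The covariance matrices of symmetric laws on $[-b,b]^d$ form a compact convex set $\mathcal C$, namely the convex hull of the matrices $vv'$ with $v$ in the cube.

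Suppose $0\le\Sigma_1\le2I$. Let $\xi$ be $N(0,\Sigma_1)$, and obtain $\bar\xi$ by clipping each coordinate to $[-b,b]$. The Gaussian Poincaré inequality $\operatorname{Var}\Psi(\xi)\le\|\Sigma_1\|E\|\nabla\Psi(\xi)\|^2$ gives, for a unit vector $a$,

$$E\{a'(\xi-\bar\xi)\}^2\le2\sum_i a_i^2P(|\xi_i|>b)\le4/b^2 .$$

Hence $|E(a'\bar\xi)^2-a'\Sigma_1a|\le(2/b)(2\sqrt2+2/b)\le\eta$. Thus $\Sigma_1$ is within $\eta$ of $\mathcal C$ in operator norm.

Let $\Phi$ be a linear functional of norm one on the symmetric matrices. Choose $\Sigma_1$ with $\|\Sigma_1-\Sigma\|=\eta$ and $\Phi(\Sigma_1)=\Phi(\Sigma)+\eta$. Then $0\le\Sigma_1\le2I$, so $\max_{\mathcal C}\Phi\ge\Phi(\Sigma)$. No hyperplane strictly separates $\Sigma$ from $\mathcal C$, and therefore $\Sigma\in\mathcal C$. ∎

The cell counts of a sample have the multinomial covariance. The next lemma says that for bounded perturbations of large counts this is essentially the only restriction.

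LEMMA 2. *For each $\eta\in(0,1)$ there is a $\lambda_0$ with the following property. Let $F=M^{-1}(F_1+\dots+F_M)$ be a mixture of probability laws, and let $T,\ell$ be positive integers with $\lambda=\ell/M\ge\lambda_0$. Let $Z=(Z_{si})$ be a random $T\times M$ array, measurable with respect to a $\sigma$-field $\mathfrak F$, such that*

(i) *$EZ=0$ and every row sum of $Z$ is zero,*

(ii) *$|Z_{si}|\le\lambda/2$,*

(iii) *$E(\sum a_{si}Z_{si})^2\le(1-\eta)\lambda\sum a_{si}^2$ for every real array $a$.*

*Then, on an enlarged space, there are pairwise independent $X_1,\dots,X_{T\ell}$ with law $F$ such that, for $S\le T$ and bounded Borel $\phi$, the sum $V=\sum_{j\le S\ell}\{\phi(X_j)-F\phi\}$ satisfies*

$$E[V\mid\mathfrak F]=\sum_{s\le S}\sum_iZ_{si}F_i\phi,\qquad \operatorname{Var}[V\mid\mathfrak F]\le3T\ell\,F(\phi^2).\tag{6}$$

*These are properties of the conditional law given $\mathfrak F$, so $S$ and $\phi$ may be chosen $\mathfrak F$-measurably.*

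PROOF. Let $\Pi$ be the orthogonal projection which subtracts from each entry the mean of its row. Let $\Lambda$ be the matrix of the quadratic form $\frac14\sum_s\sum_{i<M}(a_{si}-a_{s,i+1})^2$. Then $0\le\Lambda\le I$ and $\Pi\Lambda\Pi=\Lambda$.

If $\lambda\ge2/\eta$, the matrix $\lambda I-\Lambda-\operatorname{Cov}Z$ lies between $\frac12\eta\lambda I$ and $\lambda I$. By Lemma 1 it is the covariance of a symmetric array $W_0$, independent of $\mathfrak F$, with entries bounded by $16\sqrt\lambda/\eta$. Put $W=\Pi W_0$ and $Y_{si}=\lambda+Z_{si}+W_{si}$. Then

$$\operatorname{Cov}W=\lambda\Pi-\Lambda-\operatorname{Cov}Z .$$

Each row of $Y$ sums to $\ell$, and $Y_{si}\ge\lambda/2-32\sqrt\lambda/\eta\ge3$ when $\lambda_0$ is large.

We next pass to integers. Write a real number as $y=z+d$, with $z$ an integer and $-\frac12\le d<\frac12$. Round it to $z-1$, $z$ or $z+1$ with respective probabilities

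$$\tfrac12(\tfrac12-d)^2,\qquad \tfrac34-d^2,\qquad \tfrac12(\tfrac12+d)^2 .$$

The error is at most $\frac32$ in size, and it has mean $0$ and variance $\frac14$ *for every* $y$.

Round the first $M-1$ partial sums of each row of $Y$ in this way, conditionally independently, and take differences. This gives nonnegative integers $N_{si}$ with row sums $\ell$. Given $\mathfrak F$ and $W$, the array $N-Y$ has mean zero and covariance $\Lambda$. Consequently

$$E[N_{si}\mid\mathfrak F]=\lambda+Z_{si},\qquad \operatorname{Cov}[N\mid\mathfrak F]\le\lambda I,\qquad \operatorname{Cov}N=\lambda\Pi .$$

Give the indices $(s-1)\ell<j\le s\ell$ labels $L_j$ by arranging $N_{si}$ copies of each label $i$ in uniformly random order. Do this conditionally independently for different $s$. For distinct $j,j'$ in the same group,

$$P(L_j=i,L_{j'}=i')=\frac{E(N_{si}N_{si'}-\delta_{ii'}N_{si})}{\ell(\ell-1)}=\frac{\lambda^2-\lambda/M}{\ell(\ell-1)}=\frac1{M^2}.$$

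For $j,j'$ in different groups the probability is $\lambda^2/\ell^2=M^{-2}$. Now draw the $X_j$ conditionally independently, $X_j$ from $F_{L_j}$. They are pairwise independent with law $F$.

The first formula of (6) is immediate. Conditioning on the labels gives

$$\operatorname{Var}[V\mid\mathfrak F]\le\tfrac32\lambda S\sum_iF_i(\phi^2)+\lambda S\sum_i(F_i\phi)^2\le3T\ell\,F(\phi^2).\qquad∎$$

To join finite samples into an infinite one, put $I_r=\{j:2^r<j\le2^{r+1}\}$ and

$$\xi_j(n,x)=K\Big(\frac{x-X_j}{h_n}\Big)-\int K\Big(\frac{x-y}{h_n}\Big)f(y)\,dy .$$

LEMMA 3. *Let $r$ run through an infinite set of positive integers of one parity. For each $r$ let a sample $\{X_j:j\in I_r\}$ be given, jointly with a random integer $n_r\in I_r\cup I_{r+1}$ and a random point $x_r$. Let $d_r>0$ be numbers such that, uniformly in the values of $(n_r,x_r)$,*

$$2^r\int K^2\{(x_r-y)/h_{n_r}\}f(y)\,dy=o(d_r^2).\tag{7}$$

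*Let $p_r$ be the probability of $A_r=\{|\sum_{j\in I_r,\,j\le n_r}\xi_j(n_r,x_r)|\ge2d_r\}$. Then the blocks can be embedded in an infinite sample in which the events*

$$E_r=\Big\{\Big|\sum_{j\le n_r}\xi_j(n_r,x_r)\Big|\ge d_r\Big\}$$

*satisfy $P(E_r)\ge(1-o(1))p_r$. If $\sum p_r=\infty$, infinitely many $E_r$ occur with probability one.*

PROOF. Take the given blocks, each with its pair $(n_r,x_r)$, to be independent. Fill the remaining places with independent observations.

Let $\mathfrak G_r$ be generated by the given blocks of index at least $r$. By the parity assumption, the $X_j$ with $j\le2^{r+2}$ and $j\notin I_r$ form a sample independent of $\mathfrak G_r$. Chebyshev's inequality and (7) give $P(E_r\mid\mathfrak G_r)\ge1-\delta_r$ on $A_r$, for numbers $\delta_r\to0$. This proves the first assertion.

Splitting according to the last $r\in[u,v]$ for which $A_r$ occurs, we obtain

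$$P\Big(\bigcup_{u\le r\le v}E_r\Big)\ge\Big(1-\sup_{r\ge u}\delta_r\Big)P\Big(\bigcup_{u\le r\le v}A_r\Big).$$

The $A_r$ are independent. Let $v\to\infty$ and then $u\to\infty$. ∎

DEFINITION. The kernel $K$ is *regular* if it is continuous almost everywhere and $\psi(u)=\sup_{\|v\|\ge\|u\|}K(v)$ is integrable.

We write $\underline h_n=\min_{j\le n}h_j$. We shall use Bochner's lemma (Cacoullos [3, Theorem 2.1]): if $\phi\ge0$ is bounded and has an integrable radially nonincreasing majorant, then at each continuity point $x$ of $f$,

$$a^{-m}\int\phi\{(x-y)/a\}f(y)\,dy\to f(x)\int\phi\qquad(a\to0).\tag{8}$$

If $f$ is uniformly continuous, then $f$ is bounded and (8) is uniform in $x$.

THEOREM 1. *Let $K$ be regular, let (2) hold, and let $f$ be continuous and positive at $x$. Then $f_n(x)\to f(x)$ with probability one for every pairwise independent sample if and only if*

$$\sum_n(n^2\underline h_n^m)^{-1}<\infty .\tag{9}$$

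*If (9) fails, there is a sample for which $\limsup|f_n(x)-f(x)|>0$ with probability one.*

PROOF. *Sufficiency.* Fix $0<\eta\le\frac14$. Let $K^+(u)$ and $K^-(u)$ be the supremum and infimum of $K(v)$ over $\|v-u\|<\eta(1+\|u\|)$. These functions are bounded and semicontinuous, and they are at most $\psi(u/2)$ for $\|u\|\ge1$. By dominated convergence, $\int K^\pm\to1$ as $\eta\to0$. Let $f^\pm_{N,a}$ denote (1) with $K^\pm$ in place of $K$.

Put $\gamma=1+\eta$ and $N_r=\lceil\gamma^r\rceil$. For $N_r\le n<N_{r+1}$, let $a$ be the integer power of $\gamma$ with $a\le h_n<\gamma a$. Since $K\ge0$, whenever $\|x-z\|<\eta a$ we have

$$\frac{N_r}{\gamma^mN_{r+1}}f^-_{N_r,a}(z)\le f_n(x)\le\frac{N_{r+1}}{N_r}f^+_{N_{r+1},a}(z).\tag{10}$$

Here we take $z=x$. By (8), for $a\le1$,

$$\operatorname{Var}f^\pm_{N,a}(x)\le C/(Na^m).\tag{11}$$

Sum (11) over $N=N_r,N_{r+1}$ and over the powers $a$ of $\gamma$ in $(\underline h_{N_{r+1}}/\gamma,1]$. The result is at most $C/(N_r\underline h_{N_{r+1}}^m)$. This is summable in $r$, by (9) and the monotonicity of $\underline h_n$. Hence, with probability one, the two outer estimates in (10) differ from their means by $o(1)$.

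By (8), all limit points of $f_n(x)$ lie between $\gamma^{-m-1}f(x)\int K^-$ and $\gamma f(x)\int K^+$. Let $\eta\to0$ along a sequence.

*Necessity.* Let $n_r$ minimize $h_n$ over $I_{r+1}$, and put $\beta_r=h_{n_r}$. By (2), $\beta_r\to0$ and $2^r\beta_r^m\to\infty$. For $p>0$ and $n\in I_{r+1}$ we have $\underline h_n^{-p}\le\underline h_2^{-p}+\sum_{0\le s\le r}\beta_s^{-p}$. Therefore

$$\sum_nn^{-2}\underline h_n^{-p}=\infty\quad\text{implies}\quad\sum_r2^{-r}\beta_r^{-p}=\infty .\tag{12}$$

Choose disjoint unit cubes $B_1,B_2$ with $\kappa=\int_{B_1}K-\int_{B_2}K>0$. Let $F_1,F_2$ be uniform on $x-\beta_rB_1$ and $x-\beta_rB_2$, and let $M=\lceil2/(f(x)\beta_r^m)\rceil$. For large $r$, the law $F$ with density $f$ dominates $(F_1+F_2)/M$. Take $F_3=\dots=F_M$ to be the normalized remainder.

Apply Lemma 2 with $\eta=\frac12$, $T=1$, $\ell=2^r$ and

$$Z=\tfrac12\lambda\sigma\,(1,-1,0,\dots,0),$$

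where $P(\sigma=1)=P(\sigma=-1)=1/(2\lambda)$ and $\sigma=0$ otherwise. Here $\lambda\sim\frac12f(x)2^r\beta_r^m\to\infty$, and (i)–(iii) hold.

Index the resulting sample by $I_r$. By (6) and (8), $\sum_{j\in I_r}\xi_j(n_r,x)$ has conditional mean $\frac12\kappa\lambda\sigma$ and conditional variance $O(\lambda)$. Thus Lemma 3 applies with $x_r=x$, $d_r=\kappa\lambda/8$ and $p_r\ge(1-o(1))/\lambda$.

If (9) fails, (12) shows that $\sum p_r$ diverges over one parity. The ratio $d_r/(n_r\beta_r^m)$ is bounded away from zero, and $Ef_n(x)\to f(x)$. The theorem follows. ∎

REMARKS. (1) For $h_n^m=(\log n)^\alpha/n$ with $\alpha>0$, condition (9) holds exactly when $\alpha>1$.

(2) The bandwidth hypotheses of [15, Theorem 1] imply $\sum n^{-1}|h_{n+1}^{-m}-h_n^{-m}|<\infty$. This gives (9), because $\underline h_n^{-m}\le h_1^{-m}+\sum_{j<n}|h_{j+1}^{-m}-h_j^{-m}|$. In the same way, the bandwidth hypotheses of [15, Theorem 2] imply (17) below.

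**3. Uniform strong consistency.** We now place the perturbation at a random point. For integrable $\phi$, let $\phi^\delta$ be obtained by averaging $\phi$ over each cube of a grid of mesh $\delta$. Then $\int|\phi^\delta-\phi|\to0$ as $\delta\to0$, uniformly in the position of the grid.

LEMMA 4. *Let $f$ be uniformly continuous and $0<w<1$. There is a $c_0=c_0(f,w)>0$ with the following property. Let $N=T\ell$, and let $H$ be a real $T\times T$ matrix of operator norm at most one. Let $G$ be a real random function on $\mathbb R^m$, defined on a finite probability space, with $EG=0$, $\int G=0$ and $G(u)=0$ for $\|u\|>R$. Suppose that $h,\delta>0$ and*

$$h(R+\delta)\le c_0,\quad \ell(\delta h)^m\ge1/c_0,\quad |G|\le c_0\ell h^m,\quad \sup_tE|\hat G(t)|^2\le wN.\tag{13}$$

*Then there are a sample $X_1,\dots,X_N$, a $\sigma$-field $\mathfrak F$ containing that of the finite space, and $\mathfrak F$-measurable $U\in\mathbb R^m$ and $S$, with $S$ uniform on $\{1,\dots,T\}$ and independent of the finite space, such that*

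$$V=\sum_{j\le S\ell}\Big\{\phi\Big(\frac{U-X_j}h\Big)-\int\phi\Big(\frac{U-y}h\Big)f(y)\,dy\Big\}\tag{14}$$

*satisfies*

$$E[V\mid\mathfrak F]=\Big(\sum_{s\le S}H_{Ss}\Big)\int\phi^\delta G,\qquad \operatorname{Var}[V\mid\mathfrak F]\le3Nh^m\sup f\int\phi^2 .\tag{15}$$

*Here $\phi$ is any bounded integrable function, chosen $\mathfrak F$-measurably, and the position of the grid depends on $U$.*

PROOF. Take a lower Riemann sum for $f$ and round its heights down to multiples of a small $b>0$. This gives congruent half-open cubes $Q_1,\dots,Q_J$, repetitions allowed, with $b\sum_q1_{Q_q}\le f$ and $bJ|Q_1|>w$. Choose smaller concentric congruent cubes $Q_q^0$ with $w_1=bJ|Q_1^0|>w$.

Cut $\mathbb R^m$ into cubical cells of side $\delta h$. For each $q$ list the cells contained in $Q_q$, and let $\Delta_1,\Delta_2,\dots$ be the concatenation of these lists. Let $F_i$ be uniform on $\Delta_i$, and put $M=\lceil b^{-1}(\delta h)^{-m}\rceil$. The law $F$ with density $f$ dominates $M^{-1}\sum F_i$. Adding copies of the normalized remainder, we write $F$ as a mixture of $M$ laws with equal weights. Note that

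$$\lambda=\ell/M\ge b\ell(\delta h)^m/(1+bc_0^m).$$

Choose $S$ and $q$ uniformly and independently, and then $U$ uniformly in $Q_q^0$, all independently of the finite space. Let $\mathfrak F$ be generated by these choices and the finite space. Put

$$Z_{si}=H_{Ss}\,h^{-m}\int_{\Delta_i}G\{(U-y)/h\}\,dy$$

if $i$ belongs to the list of $Q_q$, and $Z_{si}=0$ otherwise.

For small $c_0$, every cell within distance $Rh$ of $U$ lies in $Q_q$. Hence (i) of Lemma 2 holds. Also $|Z_{si}|\le c_0\ell(\delta h)^m\le\lambda/2$ for small $c_0$, which is (ii).

To verify (iii), let $\psi_{qs}=\sum a_{si}1_{\Delta_i}$, summed over the list of $Q_q$, and let $G_h=h^{-m}G(\cdot/h)$. Then $\sum a_{si}Z_{si}=\sum_sH_{Ss}(G_h*\psi_{qs})(U)$. Average over $S$ using $\|H\|\le1$, then over $(q,U)$, and apply Plancherel's theorem. This gives

$$E\Big(\sum a_{si}Z_{si}\Big)^2\le\frac{\sum_{q,s}E\int(G_h*\psi_{qs})^2}{TJ|Q_1^0|}\le\frac{w\ell(\delta h)^m}{J|Q_1^0|}\sum a_{si}^2\le\frac w{w_1}(1+bc_0^m)\lambda\sum a_{si}^2 .$$

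So (iii) holds with $\eta=\frac12(1-w/w_1)$ when $c_0$ is small. A further decrease of $c_0$ ensures $\lambda\ge\lambda_0$. Now (15) follows from (6). ∎

LEMMA 5. *Let $f$ be uniformly continuous. There is a $\kappa=\kappa(f,K)>0$ with the following property. Let $N=2^r$, and let $h>0$ and $\epsilon\in(0,1]$ depend on $r$ so that $h\to0$ and $\epsilon^2Nh^m\to\infty$. For large $r$ there are a sample $X_1,\dots,X_N$, a random point $U$ and a random index $S\ell\in\{1,\dots,N\}$, equal to $N$ if $\epsilon=1$, such that*

$$P\{|V|\ge2\kappa\epsilon Nh^m\}\ge\frac14\min\Big\{1,\frac{\log^2(e/\epsilon)}{\epsilon^2Nh^{2m}}\Big\}.\tag{16}$$

*Here $V$ is (14) with $\phi(u)=K(cu)$, where $c\in[1,2]$ may be any function of $S\ell$.*

PROOF. Take a cube $B$ centered at $0$ with $\int_BK\ge\frac34$, and a disjoint translate $B_1$ of it. Put $g=1_B-1_{B_1}$. Then $\int\phi g\ge2^{-m-1}$ for all $c\in[1,2]$. Since $\int\phi^\delta g=\int\phi g^\delta$, we can fix $\delta$ so that $\int\phi^\delta g\ge2^{-m-2}$ for all such $c$ and all positions of the grid.

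Put $L=\log(e/\epsilon)$. Let $T$ be the largest power of two not exceeding $1/\epsilon$. Then $T=o(Nh^m)$, so $\ell=N/T$ is an integer for large $r$. Let

$$H_{s_1s_2}=\frac1{\pi(s_1-s_2+\frac12)}.$$

This is a Toeplitz matrix whose symbol $ie^{-i\theta/2}$, $0<\theta<2\pi$, has modulus one. Hence $\|H\|\le1$. For $S\ge T/2$,

$$\sum_{s\le S}H_{Ss}\ge\pi^{-1}\log(2S+1)\ge L/10 .$$

Let $p$ be the minimum in (16). Let $\sigma$ equal $1$ and $-1$ with probability $p/2$ each, and $0$ otherwise. Put

$$G=c_1\sigma\epsilon Nh^mL^{-1}g .$$

Then $|G|\le c_1\ell h^m$ and $E|\hat G|^2\le c_1^2N(\int|g|)^2$. So (13) holds with $w=\frac12$ for a small fixed $c_1$ and large $r$.

The event $\{\sigma\ne0,\ S\ge T/2\}$ has probability at least $p/2$. On it, (15) gives $|E[V\mid\mathfrak F]|\ge4\kappa\epsilon Nh^m$ with $\kappa=2^{-m-2}c_1/40$. The conditional variance is $O(Nh^m)=o\{(\epsilon Nh^m)^2\}$. Chebyshev's inequality gives (16). ∎

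THEOREM 2. *Let $K$ be regular, let (2) hold, and let $f$ be uniformly continuous. Then $\sup_x|f_n(x)-f(x)|\to0$ with probability one for every pairwise independent sample if and only if*

$$\sum_n(n\underline h_n^m)^{-2}<\infty .\tag{17}$$

*The same convergence holds in probability for every such sample if and only if $nh_n^{2m}\to\infty$.*

PROOF. For sufficiency, use (10) with $z$ a nearest point to $x$ in the lattice $\eta am^{-1/2}\mathbb Z^m$. Since $K^+$ is bounded and has an integrable radially nonincreasing majorant, summation over this lattice gives

$$\sum_z\operatorname{Var}f^\pm_{N,a}(z)\le\frac1{Na^{2m}}\sup_y\sum_zK^+\Big(\frac{z-y}a\Big)^2\le\frac C{Na^{2m}} .$$

With this in place of (11), and with (8) uniform in $x$, the argument of Theorem 1 proves almost sure uniform convergence under (17). Applied only to the values of $N$ and $a$ belonging to a single $n$, the bound proves convergence in probability when $nh_n^{2m}\to\infty$.

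For necessity, take $n_r$ and $\beta_r$ as in Theorem 1. Apply Lemma 5 with $h=\beta_r$ and $\epsilon=c=1$, and index its sample by $I_r$. Lemma 3 applies with $x_r=U$, $d_r=\kappa2^r\beta_r^m$ and

$$p_r\ge\tfrac14\min\{1,2^{-r}\beta_r^{-2m}\}.$$

On $E_r$ we have $D_{n_r}\ge\kappa/4$, while $Ef_n\to f$ uniformly. If (17) fails, (12) shows that $\sum p_r$ diverges over one parity. If $nh_n^{2m}$ does not tend to infinity, then $p_r$ is bounded away from zero along an infinite set of one parity. In each case Lemma 3 gives the required sample. ∎

REMARKS. (1) With $h_n^{2m}=(\log n)/n$, the estimate is uniformly consistent in probability for every sample. For some sample, however, uniform convergence fails with probability one.

(2) Suppose in addition that $f$ has a unique mode $\theta$ and that $\theta_n$ maximizes $f_n$. Then (17) gives $\theta_n\to\theta$ with probability one, by the argument of [15, Theorem 3].

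**4. The exact size of the uniform error.** For a nonempty closed set $\Gamma\subset[1,2]$ define

$$\|K\|_\Gamma=\sup_\mu\,(2\pi)^{-m}\int\Big\{\int|k(ct)|^2\,\mu(dc)\Big\}^{1/2}dt,\tag{18}$$

where $\mu$ ranges over the finitely supported probability measures on $\Gamma$. In particular, $\|K\|_{\{1\}}=(2\pi)^{-m}\int|k|$.

Let $\mathcal E_n(\Gamma)$ be the supremum of $E\sup_{c\in\Gamma}D_n(ch_n)$ over all pairwise independent samples of size $n$ from $f$. Write $\mathcal E_n=\mathcal E_n(\{1\})$.

THEOREM 3. *For every pairwise independent sample, every $n$ and every $h>0$,*

$$E\sup_{c\in\Gamma}D_n(ch)^2\le\|K\|_\Gamma^2/(nh^{2m}).\tag{19}$$

*If $f$ is uniformly continuous, $h_n\to0$ and $\tau_n\to0$, then*

$$\lim_n\mathcal E_n(\Gamma)/\tau_n=\|K\|_\Gamma ,\tag{20}$$

*whether the right side is finite or infinite. In particular,*

$$\lim_n\sqrt n\,h_n^m\,\mathcal E_n=(2\pi)^{-m}\int|k(t)|\,dt .$$

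PROOF. In (19) we may suppose $\|K\|_\Gamma<\infty$, so that $k$ is integrable and $K$ is continuous. By continuity and monotone convergence we may also suppose $\Gamma$ finite.

Let $D$ be the maximum of $D_n(ch)$ over $\Gamma$, attained at a random $\mathbf c$. Put $\zeta_n(t)=n^{-1}\sum_je^{it'X_j}-\hat f(t)$. Pairwise independence gives $E|\zeta_n(t)|^2\le1/n$. Fourier inversion gives

$$D\le(2\pi)^{-m}\int|k(\mathbf cht)|\,|\zeta_n(t)|\,dt .$$

The variable $D$ is bounded, and we may assume $ED^2>0$. Define $\mu\{c\}=E[D^2;\mathbf c=c]/ED^2$. Multiply the last display by $D$, take expectations, and apply the Schwarz inequality for each $t$. We obtain

$$ED^2\le(ED^2)^{1/2}n^{-1/2}(2\pi)^{-m}\int\Big\{\int|k(cht)|^2\mu(dc)\Big\}^{1/2}dt .$$

This proves (19), and hence the upper bound in (20).

For the lower bound, fix $0<A<\|K\|_\Gamma$. Choose $\mu$ such that $\rho(t)=\{\int|k(ct)|^2\mu(dc)\}^{1/2}$ satisfies $(2\pi)^{-m}\int\rho>A$. Put $K_c=c^{-m}K(\cdot/c)$. We claim that there are real, bounded, compactly supported functions $g_c$, one for each atom of $\mu$, with

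$$\int g_c=0,\qquad\sup_t\int|\hat g_c(t)|^2\mu(dc)\le1,\qquad\int\Big(\int K_cg_c\Big)\mu(dc)>A.\tag{21}$$

Choose an even continuous $\chi$ with $0\le\chi<1$, compactly supported in $\{\rho>0\}\setminus\{0\}$, such that $(2\pi)^{-m}\int\chi\rho>A$. The functions $\gamma_c(t)=\chi(t)k(ct)/\rho(t)$ satisfy $\gamma_c(-t)=\overline{\gamma_c(t)}$ and

$$\int|\gamma_c(t)|^2\mu(dc)=\chi(t)^2,\qquad\int k(ct)\overline{\gamma_c(t)}\,\mu(dc)=\chi(t)\rho(t).$$

Convolve them with a sufficiently narrow, even, smooth probability density of compact support, and take inverse Fourier transforms. By Parseval's formula this gives real Schwartz functions satisfying (21), with both inequalities strict. Approximate these in $L^1$ by bounded, compactly supported functions of integral zero. Since $K_c$ is bounded, the strict inequalities persist. The claim is proved.

Fix $0<w<1$ and $\delta>0$. Let $\mathbf c$ have law $\mu$, and let $\sigma$ be an independent fair sign. Apply Lemma 4 with $T=1$, $H=1$, $N=n$, $h=h_n$ and

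$$G=\sigma\sqrt{wn}\,g_{\mathbf c},\qquad\phi=K_{\mathbf c}.$$

Conditions (13) hold for large $n$, because $h_n\to0$ and $\sqrt n/(nh_n^m)=\tau_n\to0$. Since $|V|\le nh_n^mD_n(\mathbf ch_n)$, (15) gives

$$\mathcal E_n(\Gamma)\ge\frac{E(\sigma V)}{nh_n^m}=\sqrt w\,\tau_n\,E\int K_{\mathbf c}^\delta\,g_{\mathbf c}.$$

By (21), the last expectation exceeds $A$ if $\delta$ was chosen small enough. Let $w\to1$ and $A\to\|K\|_\Gamma$. ∎

REMARKS. (1) The constant $\|K\|_{[1,2]}$ is finite if and only if

$$\int\Big\{\int_1^2|k(ct)|^2\,dc\Big\}^{1/2}dt<\infty .\tag{22}$$

Necessity follows from Riemann sums and Fatou's lemma. For sufficiency, replace $t$ by $st$ in (18), average over $s\in[1,2]$, and use Jensen's inequality. The integral in (18) is then at most $2^m\int\{\int_1^4|k(vt)|^2dv\}^{1/2}dt$, which is finite under (22).

(2) Van Ryzin's conditions $\int|k|<\infty$ and $\int|k(ct)-k(t)|\,dt=O(|c-1|)$ as $c\to1$ imply (22). Indeed, summing increments bounds $\int\max_{0\le j\le L}|k(2^{j/L}t)|\,dt$ uniformly in large $L$. Hence $\sup_{1\le c\le2}|k(ct)|$ is integrable.

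The uniform kernel is excluded from [15, Theorem 2], as its characteristic function is not integrable. The next theorem measures what is lost for this kernel and its relatives. We interpret $s_+^0$ as the indicator of $s>0$.

THEOREM 4. *Let $K(u)=b_\nu(1-\|u\|^2)_+^\nu$, where $\nu\ge0$ and $b_\nu$ is the normalizing constant, and put $\nu_0=(m-1)/2$. If $f$ is uniformly continuous, $h_n\to0$ and $\tau_n\to0$, then*

$$\mathcal E_n\asymp\begin{cases}\tau_n,&\nu>\nu_0,\\ \tau_n\log(1/\tau_n),&\nu=\nu_0,\\ \tau_n^{\,2(\nu+1)/(m+1)},&\nu<\nu_0.\end{cases}$$

PROOF. Let $J$ be the largest integer with $2^{J(\nu_0+1)}\le1/\tau_n$. It suffices to show that

$$\mathcal E_n\asymp\tau_n\sum_{j=0}^J2^{j(\nu_0-\nu)}.\tag{23}$$

*Upper bound.* For $\theta\in C_c^\infty(\mathbb R)$ put $\theta_j(u)=\theta\{2^j(1-\|u\|^2)\}$. This function is supported on a set of measure $O(2^{-j})$, and its derivatives of order $l$ are $O(2^{jl})$. The Schwarz inequality with weight $(1+4^{-j}\|t\|^2)^m$, followed by Plancherel's theorem, gives

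$$\int|\hat\theta_j|\le C2^{jm/2}2^{-j/2}=C2^{j\nu_0}.$$

Take a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and put $\theta(s)=s_+^\nu\{\chi(s)-\chi(2s)\}$. Then $K^-\le K\le K^+$, where now

$$K^-=b_\nu\sum_{0\le j<J}2^{-j\nu}\theta_j,\qquad K^+=K^-+b_\nu2^{\nu-J\nu}\chi_J .$$

So $D_n$ is at most the sum of the corresponding deviations for $K^+$ and $K^-$, plus $\sup f\int(K^+-K^-)$. The proof of (19) applies to $K^\pm$. Moreover,

$$\int(K^+-K^-)\le C2^{-J(\nu+1)}\le C\tau_n2^{J(\nu_0-\nu)}.$$

The upper bound in (23) follows.

*Lower bound.* The function $s_+^\nu$ is not a polynomial on $(-\frac12,\frac12)$. So there is a $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $\int s_+^\nu\zeta^{(m)}(s)\,ds=1$. Put

$$g_j(u)=2^{j(\nu_0+1)}\,\zeta^{(m)}\{2^j(1-\|u\|^2)\}\,\|u\|^{2-m}.$$

Polar coordinates, with $y=1-\|u\|^2$, give $\int g_j=0$ and $\int Kg_j=c_2\,2^{j(\nu_0-\nu)}$, where $c_2>0$ does not depend on $j$. They also give

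$$\hat g_j(t)=\tfrac12\,2^{j(\nu_0+1)}\int\zeta^{(m)}(2^jy)\,\Omega(\sqrt{1-y}\,\|t\|)\,dy,\qquad\Omega(s)=\int_{\|\omega\|=1}e^{is\omega_1}d\omega .$$

The function $\Omega$ and each of its derivatives are $O\{(1+s)^{-\nu_0}\}$ for $s\ge0$ [14, Chapter VIII].

Put $z=2^{-j}(1+\|t\|)$. A direct estimate gives $|\hat g_j(t)|\le Cz^{-\nu_0}$, and $m$ integrations by parts give $|\hat g_j(t)|\le Cz^{m-\nu_0}$. When $m=1$ we also have $|\hat g_j(t)|\le C/z$, because $g_j$ has bounded $L^1$ norm and total variation $O(2^j)$. In all cases $|\hat g_j(t)|\le C\min(z,z^{-1/2})$. Hence $g=\sum_{j=0}^Jg_j$ satisfies

$$|\hat g|\le C,\qquad|g|\le C2^{J(\nu_0+1)}\le C/\tau_n .$$

Take $\delta=\delta_02^{-J}$, with $\delta_0$ a small constant. Let $K_0$ be the nonincreasing radial profile of $K$. On the support of $g_j$,

$$|K^\delta(u)-K(u)|\le K_0(\|u\|-\sqrt m\,\delta)-K_0(\|u\|+\sqrt m\,\delta).$$

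The integral of the right side over that support is at most $C\delta K_0(1-2^{-j})\le C\delta2^{-j\nu}$. Therefore $|\int(K^\delta-K)g_j|\le C\delta_02^{j(\nu_0-\nu)}$ for $j\le J$. Fix $\delta_0$ so that this is at most half of $\int Kg_j$.

Apply Lemma 4 with $T=1$, $H=1$, $N=n$, $h=h_n$, $w=\frac12$, $\phi=K$ and $G=c_1\sigma\sqrt n\,g$, where $\sigma$ is a fair sign. For a small constant $c_1$, the last two conditions in (13) hold. The first holds for large $n$. So does the second, since

$$n(\delta h_n)^m=\delta_0^m2^{-Jm}\tau_n^{-2}h_n^{-m}\ge\delta_0^m2^Jh_n^{-m}\to\infty .$$

As in Theorem 3, $\mathcal E_n\ge c_1\tau_nE\int K^\delta g$. This is the lower bound in (23). ∎

REMARK. For the uniform kernel on the line the order is $\tau_n\log(1/\tau_n)$. For the Epanechnikov kernel ($\nu=1$) it is $\tau_n$ when $m\le2$, $\tau_n\log(1/\tau_n)$ when $m=3$, and $\tau_n^{4/(m+3)}$ when $m\ge4$.

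**5. Almost sure rates.** In Section 4 the extremal sample may change with $n$. Along a single infinite sample there is a further logarithmic loss, which depends on the accuracy required.

THEOREM 5. *Let $f$ be uniformly continuous and let $K$ satisfy (22). Let (2) hold, with $h_n$ nonincreasing and $nh_n^m$ nondecreasing. Let $\epsilon_n\in(0,1]$ be nonincreasing. Then $D_n/\epsilon_n\to0$ with probability one for every pairwise independent sample if and only if*

$$\sum_n\Big\{\frac{\log(e/\epsilon_n)}{nh_n^m\epsilon_n}\Big\}^2<\infty .\tag{24}$$

*If (24) fails, there is a sample for which $\limsup D_n/\epsilon_n>0$ with probability one.*

PROOF. The quantity $\log(e/\epsilon_n)/(h_n^m\epsilon_n)$ is nondecreasing. Hence (24) is equivalent to

$$\sum_{N=1,2,4,\dots}\tau_N^2\,\epsilon_N^{-2}\log^2(e/\epsilon_N)<\infty .\tag{25}$$

*Sufficiency.* Fix $0<\eta<1$. Let $N$ be a power of two, and put $h=h_N$, $\epsilon=\epsilon_N$. For $N/2<n\le N$ we have $h\le h_n\le2h$. For a set $I$ of indices let

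$$Y(I)=\sup_{1\le c\le2}\sup_x\Big|\sum_{j\in I}\{K_{ch}(x-X_j)-EK_{ch}(x-X_j)\}\Big|,$$

where $K_a=a^{-m}K(\cdot/a)$. By (19) and (22), $EY(I)^2\le C|I|h^{-2m}$.

Let $T=2^l$ be the least power of two with $T\ge\min\{N,1/(\eta\epsilon)\}$, and put $\ell=N/T$. Let $Y^*$ be the maximum of $Y(\{1,\dots,s\ell\})$ over $s\le T$. Each of these initial segments is a disjoint union of at most $l+1$ dyadic intervals with lengths among $\ell,2\ell,\dots,N$. Thus $(Y^*)^2$ is at most $l+1$ times the sum of $Y(I)^2$ over all such dyadic intervals in $\{1,\dots,N\}$. It follows that

$$P(Y^*>\eta\epsilon N)\le\frac{C(l+1)^2}{\eta^2\epsilon^2Nh^{2m}}\le C_\eta\,\tau_N^2\,\epsilon^{-2}\log^2(e/\epsilon).$$

By (25), with probability one $Y^*\le\eta\epsilon N$ for all large $N$.

If $\ell=1$, then $Y(\{1,\dots,n\})\le Y^*$ for all $n\le N$. Otherwise $\ell\le\eta\epsilon N$. Comparing $n$ with the two neighboring multiples of $\ell$, and using $K\ge0$, we then get $Y(\{1,\dots,n\})\le Y^*+\ell\sup f$. In either case, for large $N$ and $N/2<n\le N$,

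$$D_n\le2\eta(1+\sup f)\,\epsilon_n .$$

Let $\eta\to0$ along a sequence.

*Necessity.* For $N=2^r$ put $h=h_N$ and $\epsilon=\max\{\epsilon_N,\min(1,\tau_N)\}$. Then

$$\epsilon^2Nh^m\ge\min(Nh^m,h^{-m})\to\infty .$$

Apply Lemma 5 and index its sample by $I_r$. Take $n_r=N+S\ell$, $x_r=U$ and $c=h/h_{n_r}\in[1,2]$. Condition (7) holds with $d_r=\kappa\epsilon Nh^m$.

If $\epsilon\ne\epsilon_N$, then $\epsilon\le\tau_N$ and the minimum in (16) equals one. In all cases, therefore,

$$p_r\ge\tfrac14\min\{1,\ \tau_N^2\epsilon_N^{-2}\log^2(e/\epsilon_N)\}.$$

If (25) fails, $\sum p_r$ diverges over one parity. Lemma 3 then gives a sample for which, with probability one,

$$D_{n_r}\ge\frac{d_r}{2Nh^m}\ge\tfrac12\kappa\,\epsilon_{n_r}$$

for infinitely many $r$. ∎

REMARKS. (1) For $\epsilon_n\equiv1$, the test (24) is exactly Van Ryzin's series (4).

(2) Let $f$ and $K$ be as in Theorem 5, and let $h_n=n^{-\alpha}$ with $0<\alpha<1/(2m)$. Then

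$$D_n=o\{n^{m\alpha-1/2}(\log n)^{3/2}(\log\log n)^\gamma\}$$

with probability one for every pairwise independent sample if and only if $\gamma>\frac12$.
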